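# Worst-case mesh resolution for semi-discrete optimal transport partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much mass reaches the wrong target when the source of a semi-discrete transport problem on the unit cube is replaced by the centers of boxes of width $w$. For bounded densities and $n$ arbitrarily placed targets, this mass is $O(n^2w)$ when the cost is the squared 2-norm or a $p$-norm, $1<p<\infty$. We construct problems on the Cartesian grid that attain order $\min\{1,n^2w\}$, with equal target masses and densities bounded above and below. The construction covers the squared 2-norm in dimension $d\ge2$ and, with targets outside the cube, all these $p$-norms for $d\ge3$. For the squared 2-norm and densities of bounded variation, we improve the upper bound to $O(n^{4/3}w)$ on meshes cut one coordinate at a time. The exponent $4/3$ is optimal for that class of meshes, even for the uniform density.

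## 1. Introduction

Many solvers for semi-discrete transport begin by moving the source onto a grid. The boundary method of Dieci and Walsh [1] solves the resulting problem at an initial width $w_1$, permanently assigns each internal box whose neighbors share its destination, and refines the remaining boxes. A wrong permanent assignment cannot be repaired.

Dieci and Walsh argue that each problem has a suitable initial width [1, Theorem 3.21], and they report reliable computations with $w_1\le1/(50n)$ for $n$ targets. Here we ask which widths are safe when only $n$ and bounds on the density are known. In the settings of Theorems 2.2 and 2.3, the answers are of order $n^{-2}$ and $n^{-4/3}$.

### 1.1. Semi-discrete problem

We make the following assumptions throughout.

1. The source $\mu$ is a probability measure with density $\rho$ on $A=[0,1]^d$, $d\ge2$.
2. The target measure $\nu$ has positive masses at $n\ge2$ distinct points $y_1,\dots,y_n\in\mathbb R^d$.
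3. The cost $c(x,y)$ is $\|x-y\|_2^2$, or $\|x-y\|_p$ with $p\in(1,\infty)$.

Extend $\rho$ by zero. On each line parallel to the $k$-th axis, take the essential supremum and the essential variation of $\rho$. Let $S_k$ and $V_k$ be their integrals over the other coordinates, and put $S=\sum S_k$, $V=\sum V_k$. Then
$$S\le d\|\rho\|_\infty,\qquad S_k\le V_k/2 .$$
The density has bounded variation when $V<\infty$. For the uniform density, $V=2d$.

### 1.2. Shift characterization

Given shifts $a\in\mathbb R^n$, call the label $i$ *best* at $x$ if it maximizes $a_i-c(x,y_i)$. By Kantorovich duality, a plan from any source on $A$ is optimal exactly when it uses only best labels for some shifts. Shifts that certify one optimal plan certify all of them.

The best label is unique almost everywhere (see [2] or Lemma 3.1). Hence the optimal plan from $\mu$ is given by a unique map $T:A\to\{1,\dots,n\}$.

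### 1.3. Discretization

**Definition 1.1 (Column mesh).** Cut $A$ into finitely many slabs by hyperplanes $x_1=\text{const}$. Cut each slab by its own hyperplanes $x_2=\text{const}$, and continue through the coordinates. If all sides of the resulting boxes are at most $w$, we call them a *column mesh of width $w$*.

Cartesian, graded tensor-product and staggered grids are column meshes. The box containing $x$ has its center, or *node*, at
$$Q(x)=\big(q_1(x_1),\,q_2(x_1,x_2),\dots\big),\qquad |q_k-x_k|\le w/2 .$$

**Definition 1.2 (Misassigned mass).** Take an optimal *discrete plan* from $Q_\#\mu$ to $\nu$. Let $X$ have law $\mu$, and draw the label $J$ from this plan, given $Q(X)$. The *misassigned mass* is
$$E=\mathbb P\big(J\ne T(X)\big).$$

### 1.4. Earlier estimates

The closest result is due to Bansil and Kitagawa [3, Theorem 1.3]. For smooth twisted costs, they show that changing the target masses from $\nu$ to $\nu'$ changes the cells by at most $4n\|\nu-\nu'\|_1$ in total measure. Lemma 3.2 is a version of their estimate, and our $O(n^2w)$ bound follows easily from it.

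Li and Nochetto [4] estimate discretization errors of quadratic transport plans under regularity assumptions on the map. The preprint [5] gives the optimal Hölder exponent for the $L^2$ stability of Brenier maps from a uniform source. Such estimates weight an error by the distance between targets, so they do not control labels when targets are close together. The stability estimates of Sadhu, Goldfeld and Kato [6] concern a fixed target configuration. We know of no earlier lower bound for $E$ above order $nw$, and of no upper bound below order $n^2w$ that holds for all target positions.

Several of our tools come from elsewhere. The derivative of the cell masses with respect to the shifts is well known to be a graph Laplacian [7]. Lemma 3.3 adapts the comparison of second moment and spread that Paterson, Peres, Thorup, Winkler and Zwick used for the overhang problem [8]. Section 4.4 has the same cubic count as the stacks of Paterson and Zwick [9]. Widely separated scales were used to turn optimal transport into a sequential rearrangement by Carlier, Galichon and Santambrogio [10].

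## 2. Resolution bounds

### 2.1. Local and transmitted errors

Some mass is misassigned simply because boxes straddle cell boundaries.

**Example 2.1.** Take the uniform density, the squared 2-norm, the Cartesian grid, and $n\le 1/w$ targets on the first axis. Choose the masses so that the $n-1$ cell boundaries bisect distinct layers of boxes. Half of each such layer is misassigned, so $E=(n-1)w/2$.

For fixed shifts, the error is always $O(nw)$. However, the discrete solver must also change the shifts to restore the target masses. Small imbalances from many boundaries can then accumulate and pass through a long chain of cells. Our results measure this second effect.

### 2.2. Main results

In the statements below, $c_0>0$, $M$ and $n_0$ are absolute constants. The lower bounds concern integers $n\ge n_0$ and $1/w\ge n_0$, and either of the following settings:
$$c=\|\cdot\|_2^2,\ d\ge2;\qquad\text{or}\qquad c=\|\cdot\|_p,\ 1<p<\infty,\ d\ge3. \tag{2.1}$$

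**Theorem 2.2 (Bounded densities).**

(a) For each cost in Section 1.1, every optimal discrete plan on a column mesh of width $w$ satisfies $E\le4d\|\rho\|_\infty n^2w$.

(b) Assume (2.1). There are a density with $1/M\le\rho\le M$ and $n$ targets of mass $1/n$ such that every optimal discrete plan on the Cartesian grid of width $w$ satisfies
$$E\ge c_0\min\{1,n^2w\}.$$

**Theorem 2.3 (Densities of bounded variation).**

(a) For the squared 2-norm, every optimal discrete plan on a column mesh of width $w$ satisfies
$$E\le\tfrac14V\,n\,(n^{1/3}+20)\,w .$$

(b) Assume (2.1), and let $\rho$ be uniform. There are a column mesh with all sides in $[w/4,w]$ and $n$ targets of mass $1/n$ such that every optimal discrete plan satisfies
$$E\ge c_0\min\{1,n^{4/3}w\}.$$

**Corollary 2.4.** Assume (2.1). There is $c_d\in(0,1/50]$ with the following property. If $n^{-2}\le w\le c_d/n$, run the boundary method on the problem of Theorem 2.2(b), with $w_1=w$ and an exact discrete solver. Its first iteration permanently assigns mass at least $c_0/2$ to wrong targets.

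**Remark 1.** The examples depend on both $n$ and $w$, and their targets are very unevenly spaced. For the squared 2-norm the targets lie inside $A$. For $p$-norms they lie outside. The examples do not contradict the existence of a good width for each fixed problem.

## 3. Mathematical support for the upper bounds

We first separate the two effects described in Section 2.1. We then prove an inequality for networks and apply it one coordinate at a time.

### 3.1. Moving the points and changing the shifts

**Lemma 3.1.** For fixed shifts, the best label is unique almost everywhere. If $I$ is best at $X$ and $J$ is any best label at $Q(X)$, then $\mathbb P(I\ne J)\le4Snw$.

*Proof.* On a line parallel to an axis, a $p$-norm cost has the form $f_i(u)=(|u-s_i|^p+r_i^p)^{1/p}$. If $r_i>0$, then $f_i'$ is a fixed strictly increasing function of $(u-s_i)/r_i$, with values in $(-1,1)$. If $r_i=0$, it is $\operatorname{sign}(u-s_i)$. Thus $f_i'-f_j'$ has the sign of the affine function
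$$r_j(u-s_i)-r_i(u-s_j),$$
unless $r_i=r_j=0$, in which case $f_i-f_j$ is monotone. For the squared 2-norm, $f_i-f_j$ is affine.

Choose an axis with $s_i\ne s_j$. On almost every line in that direction, each level set of $f_i-f_j$ has at most two points. This proves uniqueness.

On every axis-parallel line, $f_i-f_j$ changes its direction of monotonicity at most once. Break ties in favor of the smallest label. The labels along the line then contain no pattern $i,j,i,j$. Such a sequence has at most $2n-1$ runs, by the Davenport–Schinzel bound of order two [11].

Move from $X$ to $Q(X)$ by changing the coordinates in order. The line used in step $k$ does not depend on $X_k$. The label can change only if $X_k$ is within $w/2$ of one of at most $2n-2$ points, which has probability at most $2S_knw$. So the smallest best label at $Q(X)$ differs from $I$ with probability at most $2Snw$. The same holds for the largest, and $J$ lies between the two. ∎

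**Lemma 3.2.**

(a) If $I$ and $I'$ are the best labels at $X$ for shifts $a$ and $a'$, then $\mathbb P(I\ne I')$ is at most $n-1$ times the total variation distance between their laws.

(b) Fix the source, the mesh and the target masses. Suppose a sequence of costs $c(x,y_i)$ as in Section 1.1 converges uniformly on $A$ to another such cost, after positive rescaling and addition of functions of $x$ alone or of $i$ alone. Then the optimal maps converge in $\mu$-measure, and eventually every optimal discrete plan is optimal for the limit cost.

*Proof.* Put $h=a'-a$. Almost surely, $I\ne I'$ implies $h_{I'}>h_I$. Hence
$$\mathbb P(h_I\le t<h_{I'})=\mathbb P(h_{I'}>t)-\mathbb P(h_I>t).$$
Summing over the at most $n-1$ nonmaximal values $t$ of $h$ proves (a).

For (b), use the optimal shifts of the limit problem with the normalized approximating costs. The best labels converge almost everywhere, so their laws converge, and (a) applies. Finally, the polytope of discrete plans has finitely many vertices. Those that are suboptimal for the limit cost remain so for nearby costs. ∎

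*Proof of Theorem 2.2(a).* Let $I$ be best at $X$ for the optimal discrete shifts. Lemma 3.1 gives $\mathbb P(I\ne J)\le4Snw$. Since $J$ and $T(X)$ have the same law, Lemma 3.2(a) gives $\mathbb P(I\ne T(X))\le(n-1)4Snw$. Thus $E\le4Sn^2w$. ∎

### 3.2. An inequality for networks

Let $\kappa_{ij}=\kappa_{ji}\ge0$ be conductances on $n$ vertices. Write
$$(Lf)_i=\sum_j\kappa_{ij}(f_i-f_j),\qquad \Delta_ef=|f_i-f_j|\quad\text{for an edge }e=\{i,j\}.$$

**Lemma 3.3.** Let $k,l,v$ be distinct vertices of a connected network. Suppose $\phi_k=1$ and $\phi_l=g_k=g_l=0$, while $L\phi=0$ and $Lg=\mathbf 1_v$ outside $\{k,l\}$. Then
$$\sum_e\kappa_e\,\Delta_eg\,\Delta_e\phi\le\tfrac12n^{1/3}.$$

*Proof.* By the maximum principle, $0\le\phi\le1$ and $0\le g\le g_v$. Keep these two functions fixed. The sum to be estimated and the $2(n-2)$ equations are linear in $\kappa$. By Carathéodory's theorem for cones, we may therefore assume that at most $2n$ edges have positive conductance. Connectivity will not be used again.

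The function $u=\phi-\phi^2$ vanishes at $k$ and $l$. Elsewhere, $(Lu)_i=\sum_j\kappa_{ij}(\phi_i-\phi_j)^2$. Since $\Delta_eg\le g_i+g_j$,
$$\sum_e\kappa_e\,\Delta_eg\,(\Delta_e\phi)^2\le\langle g,Lu\rangle=u_v\le\tfrac14. \tag{3.1}$$

Next, draw vertex $i$ at $(\phi_i,g_i)$ and draw the edges as straight segments. Take a height $\tau\in(0,g_v)$ that contains no vertex. An edge crossing this height does so at an abscissa $s_e(\tau)$. Give it the weight $\iota_e=\kappa_e\Delta_eg$. Summing $Lg$ over the vertices above $\tau$ shows that these weights sum to one. Their *spread*
$$\Gamma(\tau)=\sum_{\{e,e'\}}\iota_e\iota_{e'}|s_e-s_{e'}|$$
therefore lies in $[0,1/4]$. It is piecewise affine. It extends continuously across vertex heights in $(0,g_v)$, because $Lg=0$ at those vertices. For almost every $\tau$,
$$\Gamma'(\tau)=\sum_e\iota_e\Big(\sum_{s_{e'}>s_e}\iota_{e'}s'_{e'}-\sum_{s_{e'}<s_e}\iota_{e'}s'_{e'}\Big).$$

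The quantity $\iota_es_e'$ is the current of $\phi$ flowing downward along $e$. For generic $s$, let $\Theta(s,\tau)\ge0$ be the sum of $\kappa_e\Delta_e\phi$ over edges that cross abscissa $s$ above height $\tau$. The current of $\phi$ is conserved at every vertex above $\tau$, and it crosses vertical lines from right to left. Conservation in the two upper quadrants at $(s,\tau)$ gives
$$\sum_{s_{e'}>s}\iota_{e'}s'_{e'}=-\Theta(s,\tau),\qquad \sum_{s_{e'}<s}\iota_{e'}s'_{e'}=\Theta(s,\tau).$$
Use the first identity just to the right of $s_e$ and the second just to its left. On one of these sides, $e$ itself contributes $\kappa_e\Delta_e\phi$ to $\Theta$. Hence $-\Gamma'\ge\sum_e\iota_e\kappa_e\Delta_e\phi$, summed over the edges crossing height $\tau$. Integration gives
$$\sum_e\kappa_e^2(\Delta_eg)^2\Delta_e\phi\le\tfrac14. \tag{3.2}$$

By (3.1), (3.2) and the Cauchy–Schwarz inequality, $\sum_e(\kappa_e\Delta_eg\,\Delta_e\phi)^{3/2}\le1/4$. Hölder's inequality now bounds the desired sum by $(2n)^{1/3}4^{-2/3}=n^{1/3}/2$. ∎

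**Lemma 3.4.** Let $t,h\in\mathbb R^n$ and $\xi_{ij}=-\xi_{ji}$. Suppose
$$|\xi_{ij}|\le\eta\,\kappa_{ij}|t_i-t_j|,\qquad (Lh)_i+\sum_j\xi_{ij}=0 .$$
Then
$$\sum_e\kappa_e\Delta_eh\le\tfrac12\eta\,n\,(n^{1/3}+1)\|Lt\|_1 .$$

*Proof.* We may treat each connected component separately. Fix an edge $\{k,l\}$ and define $\phi$ as in Lemma 3.3. Then $L\phi=(\mathbf 1_k-\mathbf 1_l)/R_{kl}$, where $R_{kl}$ is the effective resistance. Therefore
$$|h_k-h_l|=R_{kl}|\langle\phi,Lh\rangle|\le\eta R_{kl}\sum_e\kappa_e\Delta_et\,\Delta_e\phi. \tag{3.3}$$

Let $g^v$ be the function of Lemma 3.3 with source $v$. For suitable constants $\alpha_0,\alpha_1$,
$$t=\alpha_0+\alpha_1\phi+\sum_{v\ne k,l}(Lt)_v\,g^v .$$
Since $\langle L\phi,g^v\rangle=0$ and the entries of $Lt$ sum to zero,
$$|\alpha_1|\sum_e\kappa_e(\Delta_e\phi)^2=|\langle\phi-\tfrac12,Lt\rangle|\le\tfrac12\|Lt\|_1 .$$
By Lemma 3.3, the sum in (3.3) is at most $\frac12(n^{1/3}+1)\|Lt\|_1$. Multiply (3.3) by $\kappa_{kl}$ and sum over edges. Foster's theorem [12] states that $\sum_e\kappa_eR_e$ is the number of vertices minus one, which completes the proof. ∎

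### 3.3. Discretizing one coordinate

For the squared 2-norm, after renaming the shifts, a best label maximizes $x\cdot y_i+a_i$. Let $X^k$ be $X$ with its first $k$ coordinates replaced by those of $Q(X)$. Draw $J^k$ from an optimal plan for the law of $X^k$, given $X^k$.

The key step replaces the movement of points along each line by a change of shifts on that line. This produces an exact network equation, with no linearization error.

**Lemma 3.5.** If the targets have distinct $k$-th coordinates, then
$$\mathbb P(J^{k-1}\ne J^k)\le\tfrac14V_k\,n\,(n^{1/3}+4)\,w .$$

*Proof.* Order those coordinates as $t_1<\dots<t_n$. Put $\eta=w/2$, $U=X_k$ and $\omega=(X_j)_{j\ne k}$. Given $\omega$, let $U$ have distribution function $F_\omega$ and right-continuous density $\rho_\omega$. The expected variation of $\rho_\omega$ is $V_k$, and its expected supremum is at most $V_k/2$.

There are a vector $b(\omega)$ and deterministic shifts $a$ and $a+h$ such that $J^{k-1}$ and $J^k$ maximize, respectively,
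$$t_iU+b_i(\omega)+a_i\qquad\text{and}\qquad t_iq_k+b_i(\omega)+a_i+h_i .$$
The first maximizer is almost surely unique.

*Step 1: replacing the movement by shifts.* Fix $\omega$ and put $\beta=b+a+h$. Let $\hat\beta_i$ be the values of the least concave majorant of the points $(t_i,\beta_i)$. The numbers
$$\zeta_i=\frac{\hat\beta_i-\hat\beta_{i+1}}{t_{i+1}-t_i}$$
are nondecreasing. We have $J^k\le i$ if $q_k<\zeta_i$, and $J^k>i$ if $q_k>\zeta_i$. Thus
$$F_\omega(\zeta_i-\eta)\le Z_i:=\mathbb P(J^k\le i\mid\omega)\le F_\omega(\zeta_i+\eta).$$
Let $\zeta_i'$ be the point of the closed interval $F_\omega^{-1}(\{Z_i\})$ nearest to $\zeta_i$. These points are nondecreasing, and $|\zeta_i'-\zeta_i|\le\eta$. Define $\Xi(\omega)$ by
$$\Xi_1=0,\qquad \Xi_i-\Xi_{i+1}=(\zeta_i'-\zeta_i)(t_{i+1}-t_i).$$
Then $|\Xi_i-\Xi_j|\le\eta|t_i-t_j|$.

The maximizer $J'$ of $t_iU+\hat\beta_i+\Xi_i$ has cut points $\zeta_i'$, so it has the same conditional law as $J^k$. Labels with $\beta_i<\hat\beta_i$ have conditional probability zero. Lowering their scores does not affect the maximum, so $J'$ almost surely also maximizes $t_iU+\beta_i+\Xi_i$. Moreover, $J'=J^k$ unless $U$ is within $\eta$ of some $\zeta_i$. Hence
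$$\mathbb P(J'\ne J^k)\le\eta nV_k. \tag{3.4}$$

*Step 2: building the network.* For $\tau\in[0,1]$, partition the real line by maximizing
$$t_iu+b_i+a_i+\tau(h_i+\Xi_i).$$
The cut points are continuous and piecewise affine in $\tau$. When the intervals of labels $i<j$ are nondegenerate and consecutive, their common endpoint moves with velocity
$$\frac{h_i-h_j+\Xi_i-\Xi_j}{t_j-t_i}.$$
In that case let $\pi_{ij}=\pi_{ji}$ be the value of $\rho_\omega$ at this endpoint. Otherwise let it be zero. Set
$$\kappa_{ij}=\mathbb E\int_0^1\frac{\pi_{ij}}{|t_i-t_j|}\,d\tau,\qquad \xi_{ij}=\mathbb E\int_0^1\frac{\pi_{ij}(\Xi_i-\Xi_j)}{|t_i-t_j|}\,d\tau .$$
The labels at $\tau=0$ and $\tau=1$ are $J^{k-1}$ and $J'$, which have the same law. Integrating the derivative of the mass of label $i$ gives $(Lh)_i+\sum_j\xi_{ij}=0$. Also, $|\xi_{ij}|\le\eta\kappa_{ij}|t_i-t_j|$.

The entry $(Lt)_i$ is the averaged difference between the values of $\rho_\omega$ at the left and right ends of interval $i$. There are at most $n-1$ cut points, so
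$$\|Lt\|_1\le V_k,\qquad \sum_e\kappa_e\Delta_et\le nV_k/2 .$$
A point changes its label only if a cut point passes over it. Lemma 3.4 therefore gives
$$\mathbb P(J^{k-1}\ne J')\le\sum_e\kappa_e(\Delta_eh+\eta\Delta_et)\le\tfrac12\eta\,n\,(n^{1/3}+2)V_k .$$
Adding (3.4) proves the claim. ∎

*Proof of Theorem 2.3(a).* If no two targets share a coordinate, sum Lemma 3.5 over $k$. This gives $E\le\frac14Vn(n^{1/3}+4)w$.

For general targets, perturb them slightly. By Lemma 3.2(b), some optimal discrete plan for the original targets satisfies the same bound, up to an arbitrarily small error. All optimal discrete plans are certified by the same shifts. By Lemma 3.1, their values of $E$ differ by at most $8Snw\le4Vnw$. Adding this term gives the stated bound. ∎

## 4. Worst-case problems

Both examples are built in the unit square. We remove thin pieces from the bottom in such a way that their discretization errors accumulate. We then divide what remains into vertical strips, which must transmit the accumulated error. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute in both examples.

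### 4.1. From successive cuts to transport problems

A *peeling* is a list of lines $x_2=l_k(x_1)$, $1\le k\le m$. The label $P(x)$ is the first $k$ with $x_2<l_k(x_1)$, or $m+1$ if there is none. The sets $C_k=\{P=k\}$ are the *pieces*, and $C_{m+1}$ is the *remainder*.

Given a mesh and displaced lines $\tilde l_k=l_k+\delta_k$, let $\tilde P(x)$ be the label of $Q(x)$ in the displaced peeling. Put
$$F(s)=\mu(P=m+1,\ x_1<s),\qquad \tilde F(s)=\mu(\tilde P=m+1,\ x_1<s).$$

**Lemma 4.1.** Let $1/M\le\rho\le M$, $n\ge96M$ and $w\le1/32$. Suppose all the lines $l_k,\tilde l_k$ stay below $7/8$ on $[0,1]$, and

1. $\mu(P=k)=\mu(\tilde P=k)=n_k/n$ for every $k$, with positive integers $n_k$;
2. $F-\tilde F\ge\Lambda\ge2Mw$ on $[1/3,2/3]$.

Extend the density constantly, and the mesh by a Cartesian grid, in any further coordinates. In either setting of (2.1), there are $n$ targets of mass $1/n$ for which every optimal discrete plan misassigns mass at least $c_M\min\{1,n\Lambda\}$ within $\{x_2\ge15/16\}$. Here $c_M>0$ depends only on $M$.

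*Proof.* Start with the squared 2-norm. Index the targets by $(k,i)$, $1\le i\le n_k$, and consider the scores
$$u_{k,i}(x)=\tau^k\big(l_k(x_1)-x_2\big)+\tau^{m+1}(ix_1+\beta_{k,i}),$$
with the first term omitted for $k=m+1$. Choose $\beta_{k,i}$ so that maximizing $ix_1+\beta_{k,i}$ divides $C_k$ into vertical strips of mass $1/n$. For small $\tau>0$, the gradients $z_{k,i}$ of these scores are distinct and small. Place the targets at the center of $A$ plus these gradients.

As $\tau\to0$, the best label at almost every $x$ is eventually given by its piece and its strip. By Lemma 3.2(a), the optimal map converges in measure to this partition.

For the discrete problem, lower the displaced lines slightly so that they contain no node. This does not change $\tilde P$. In the scores, replace $l_k$ by $\tilde l_k$. Replace $\beta_{k,i}$ by optimal shifts for the one-dimensional problem that divides the nodes with $\tilde P=k$ into $n_k$ equal masses. These replacements change only the shifts.

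For small $\tau$, the best labels at such a node are exactly the pairs $(k,i)$ with $i$ best in that one-dimensional problem. By assumption 1, a feasible plan uses only these labels. Hence the shifts are optimal, and every optimal discrete plan uses only these labels.

Now take $x$ with $x_2\ge15/16$ and $x_1\in[1/3,2/3]$. Both $x$ and its node belong to their respective remainders. The limiting strip index of $x$ is $\lfloor nF(x_1)\rfloor+1$. If its box sends mass to strip $i$, then all earlier strips are filled from its column or from columns to the left. Thus
$$\frac{i-1}{n}\le\tilde F(x_1)+Mw\le F(x_1)-\frac\Lambda2 .$$
The two indices differ whenever the fractional part of $nF(x_1)$ is less than $n\Lambda/2$. Since $1/(8M)\le F'\le M$, these values of $x_1$ have measure at least $\min\{1,n\Lambda/2\}/(48M^2)$. Taking $\tau$ small proves the claim for the squared 2-norm.

For a $p$-norm, fix this $\tau$ and let $p'$ be the conjugate exponent. For each gradient $z\in\mathbb R^2$ and small $\sigma>0$, put
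$$v=\big(\sigma z,\ (1-\sigma^{p'}\|z\|_{p'}^{p'})^{1/p'},\ 0,\dots,0\big).$$
This is a unit vector of the dual norm, so it is the gradient of $\|\cdot\|_p$ at a unit vector $e_z$. Uniformly on $A$,
$$R-\|x-Re_z\|_p\to v\cdot x\quad(R\to\infty),\qquad \frac{v\cdot x-x_3}{\sigma}\to z\cdot(x_1,x_2)\quad(\sigma\to0).$$
Take the targets $Re_z$, with $\sigma$ small and then $R$ large. Lemma 3.2(b) completes the proof. ∎

### 4.2. Transfers between neighboring pieces

We use peelings whose slopes take finitely many values $0\le\sigma_1<\sigma_2<\dots\le1$, called *directions*. The list begins with one *initial line* in each direction, in this order. Each later line is the most recent line of some direction $j$, raised by $H_j$.

Call the peeling *regular*, with lengths $r_j$, if the following hold.

- We have $r_j\asymp r_{j+1}$ and $H_j\asymp H_{j+1}\asymp r_j(\sigma_{j+1}-\sigma_j)$.
- Once all initial lines are present, the most recent line of direction $j$ always forms the upper envelope over a subinterval of $[0,1]$ of length $\asymp r_j$. We call this part *edge $j$*.
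- On $[0,1]$, we have $l_1\ge\max_jH_j$, and all lines are at most $3/4$.

A *face* is the segment shared by two adjacent pieces. The faces can be listed explicitly. An initial line covers the preceding line to the right of their crossing. A later line of direction $j$ covers all of edge $j$ and a part of length $\asymp r_j$ of each neighboring edge. The remainder covers the final edges.

Thus a face $e$ on a line of direction $j$ has horizontal length $\ell_e\gtrsim r_j$. If that line is not initial, all its faces lie over one interval of length $O(r_j)$.

For a face $e$ with piece $i$ below and piece $k$ above, define
$$D_e^+=\{P=k,\ \tilde P=i\},\qquad D_e^-=\{P=i,\ \tilde P=k\},\qquad N_e=\mu(D_e^+)-\mu(D_e^-).$$

**Lemma 4.2.** In a regular peeling, suppose each line of direction $j$ is displaced by at most $\varepsilon H_j$, and $w\le\varepsilon\min_jH_j$. There is a constant $C$ such that the following hold for sufficiently small $\varepsilon$. For a face $e$ as above, write $r,H$ for the scales of line $i$.

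(a) The sets $D_e^\pm$ partition $\{P\ne\tilde P\}$. Each lies within vertical distance $|\delta_i|+w$ of $l_i$, over the projection of $e$ enlarged by $C\varepsilon r$.

(b) Let the *core* of $e$ be its projection shortened by $C\varepsilon r$ at both ends. Suppose $x_1$ is in the core and $|x_2-l_i(x_1)|\le4\varepsilon H$. Then $P(x)$ is $i$ if $x$ is below $l_i$, and $k$ otherwise. Likewise, $\tilde P(x)$ is $i$ if $Q(x)$ is below $\tilde l_i$, and $k$ otherwise.

*Proof.* If the lines move by at most $5\varepsilon H_j$, crossings of neighboring directions move by $O(\varepsilon r_j)$. All edges remain nonempty. The list of faces is therefore unchanged, and their ends move by less than $C\varepsilon r$.

Fix $x$. Since the slopes lie in $[0,1]$, testing $Q(x)$ against a line is the same as testing $x$ against that line displaced by at most $w$. So $P(x)$ and $\tilde P(x)$ are both labels of $x$ itself, in peelings displaced by at most $2\varepsilon H_j$. After lowering the lines slightly, we may assume that $x$ is on none of them.

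If $|x_2-l_i(x_1)|\le4\varepsilon H$, move line $i$ in either peeling so that it passes through $x$. The first paragraph applies to the resulting peeling. In it, $x$ lies on a face between $i$ and $k>i$ exactly when $k$ is the label of $x$ with line $i$ deleted. This proves (b).

For (a), let $i<k$ be the two labels of $x$. The two tests against line $i$ disagree, so $|x_2-l_i(x_1)|\le|\delta_i|+w$. Apply the same observation to the peeling that gives label $k$. ∎

Call numbers assigned to the faces *balanced* if, for each $k\le m$, their sum over the upper faces of $C_k$ equals their sum over its lower faces. By Lemma 4.2(a), if the $N_e$ are balanced, then $P$ and $\tilde P$ have the same law.

In each example we first prescribe balanced numbers $N_e^*$. We then arrange that $N_e=N_e^*$, by choosing the density in Section 4.3 and the mesh in Section 4.4.

### 4.3. A bounded density on the Cartesian grid

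*Proof of Theorem 2.2(b).* Let $\gamma>0$ be a small absolute constant. Let $K=4^b$ be the largest power of four not exceeding $\gamma\min\{n,w^{-1/2}\}$, and put $\theta=2^{-9}/K$. By taking $n_0$ large, we may assume that $K$ is large.

*Step 1: the peeling.* We number directions outward from a central direction $0$, which has slope $1/8$. On each side there are directions $j=1,\dots,b$. The slopes of $j-1$ and $j$ differ by $16\cdot4^j\theta$, and slopes increase from left to right. All of them lie in $[1/12,1/6]$.

The initial lines $j-1$ and $j$ cross at distance $2^{-j-1}$ from the wall on their side. The leftmost line has height $1/4$ at $x_1=0$.

Put $H_j=2^j\theta$ and perform rounds $t=1,\dots,K$. In round $t$, go through $j=0,\dots,b$ in order, and raise the lines of direction $j$ whenever $2^j$ divides $t$.

The total raises of $j-1$ and $j$ differ by at most $2^j\theta$, so their crossing stays within $2^{-j-4}$ of its initial position. The peeling is therefore regular, with $r_j=2^{-j}$. The central edge always covers $[9/32,23/32]$. There are $m\le4K$ lines, and every piece has area $\gtrsim\theta$.

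*Step 2: balanced transfers.* Give each edge a *load*, initially zero. On the left, a new line of direction $j\ge1$ takes as its load

- the whole load of edge $j$;
- $1/32$ of the load of edge $j+1$, if $j<b$;
- half the load of edge $j-1$ if $j\ge2$, or the amount $w$ from the central edge if $j=1$.

On the right, use the same rule with $-w$. The two amounts taken from the central edge cancel within each round. Central and initial lines take nothing, and the remainder takes all final loads.

Let $N_e^*$ be the amount taken across face $e$. These numbers are balanced, and the final loads on the left sum to $Kw/2$.

We claim that the load of edge $j\ge1$ never exceeds $B_j=2\cdot4^jw$ in absolute value. For $j=b$, this follows from the total just given. For $j<b$, use induction on the lines, with $B_0=2w$. Each new line of direction $j$ adds at most
$$B_{j-1}/2+B_{j+1}/32=B_j/4 .$$
After every second such addition, a line of direction $j+1$ halves the load. This proves the claim.

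If a line of direction $j$ starts with load $q$, displace it by
$$\delta=\begin{cases}2^jq&\text{if }2^j|q|>16w,\\0&\text{otherwise.}\end{cases}$$
Only noninitial lines with $j\ge2$ move. Before such a line is covered, its load loses $1/32$ at most twice and is halved at most once. Each of its faces therefore has $N_e^*/q\in[1/100,1]$. On a line that does not move, $|N_e^*|\lesssim w\ell_e$.

Finally, $|\delta|/H_j\le2Kw/\theta\le2^{10}\gamma^2$. Thus Lemma 4.2 applies with $\varepsilon=2^{10}\gamma^2$.

*Step 3: the density.* Consider a face on a line with $\delta>16w$. Then $D_e^-$ is empty, and Lemma 4.2 gives $|D_e^+|\asymp\delta\ell_e\asymp N_e^*$. Put the constant density $N_e^*/|D_e^+|$ on $D_e^+$. The case $\delta<-16w$ is symmetric.

Next consider a face on a line with $\delta=0$. Between successive columns, this line rises by an amount in $[w/12,w/6]$. Among any twenty consecutive columns, it therefore passes above a node by an amount in $(0,w/4]$ in one column, and below a node by such an amount in another. Over the core, these boxes contribute area at least $w^2/4$ to $D_e^+$ and $D_e^-$, respectively. Together with Lemma 4.2(a), this gives $|D_e^\pm|\asymp w\ell_e$. Choose constant densities on these sets so that
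$$\mu(D_e^\pm)=w\ell_e+\max\{\pm N_e^*,0\}.$$

In all cases the chosen densities are $\asymp1$, and $N_e=N_e^*$.

By Lemma 4.2(a) and the list of faces, the part of $C_k$ on which the density has been specified has area $O(\varepsilon|C_k|)$. For $k\le m$, put $n_k=\lceil n|C_k|\rceil$, so that $n_k/n\asymp|C_k|$. The mass left for the remainder is at least $1/4-4K/n\ge1/8$. On each set $\{P=\tilde P=k\}$, choose the constant density that gives $C_k$ its prescribed mass. For small $\gamma$, these densities are also $\asymp1$. We have obtained a probability density with $1/M\le\rho\le M$ that satisfies assumption 1 of Lemma 4.1.

*Step 4: the accumulated error.* Let $s\in[1/3,2/3]$. The sets $D_e^\pm$ of the final left edges lie to the left of $s$, and those of the final right edges lie to its right. The central edge contributes $O(w)$. Hence
$$F(s)-\tilde F(s)=Kw/2+O(w).$$
For large $K$, Lemma 4.1 applies with $\Lambda=Kw/4$. The result follows because
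$$n\Lambda\gtrsim\min\{n^2w,\ n\sqrt w\}\ge\min\{1,n^2w\}.\qquad\blacksquare$$

*Proof of Corollary 2.4.* Mass at least $c_0$ is misassigned within $\{x_2\ge15/16\}$. On boxes meeting this set, and on their neighbors, the discrete best label depends only on the first coordinate and changes at fewer than $n$ values. The boundary method retains only boxes within two layers of these values or of $\partial A$. Their mass is $O((n+d)w)$, which is at most $c_0/2$ when $c_d$ is small. All other boxes in this set are assigned permanently. ∎

### 4.4. The uniform density on a column mesh

The idea is that a smooth incompressible flow moves a short segment almost to a parallel segment. The mesh only has to account for the small difference.

*Proof of Theorem 2.3(b).* For a small absolute constant $\gamma>0$, put $K=\lfloor\gamma\min\{n^{1/3},w^{-1/4}\}\rfloor$. We may again assume that $K$ is large.

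*Step 1: the peeling.* Since $n\ge256K^3$, we can choose an integer multiple $\theta$ of $8K/n$ in $[1/(32K^2),\,1/(16K^2)]$. Take the lines
$$l_{t,j}(x_1)=\theta\big(4jKx_1-2j(j-1)+t\big),\qquad 1\le t\le\lceil1/(2\theta)\rceil,\quad1\le j\le K,$$
in lexicographic order. The most recent lines of directions $j$ and $j+1$ cross at $Kx_1=j$ or $j+1/4$. The peeling is regular, with $r=1/K$ and $H=\theta$. The initial lines stay below $1/4$, and the final envelope lies between $1/2$ and $3/4$.

In the coordinates $(Kx_1,x_2/\theta)$, each piece other than the remainder has its vertices in $\frac14\mathbb Z\times\mathbb Z$. Its area in the original coordinates is thus a multiple of $\theta/(8K)$, and hence of $1/n$. The area of the remainder is then a multiple of $1/n$ as well.

*Step 2: balanced transfers.* Fix a smooth function $\chi$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. Put
$$\lambda=\gamma Kw,\qquad \psi(x)=\lambda\,x_1(1-x_1)\chi(x_2).$$
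Let $N_e^*$ be the increment of $\psi$ along $e$, from left to right. These numbers are balanced, because the increments telescope and $\psi$ vanishes on the side walls.

Let $\delta_i$ be the derivative of $x_1\mapsto\psi(x_1,l_i(x_1))$ at some point of the upper boundary of $C_i$. On initial lines, $\delta_i=N_e^*=0$. The faces of any other line lie over an interval of length $O(1/K)$. Thus, for every face $e$ on line $i$,
$$|\delta_i|\lesssim\lambda,\qquad N_e^*=\delta_i\ell_e+O(\gamma w\ell_e). \tag{4.1}$$
Lemma 4.2 applies to every mesh of width $w$, with $\varepsilon$ a sufficiently large constant times $wK^3$. Since $wK^4\le\gamma$, this $\varepsilon$ is small, and
$$\varepsilon^2H=O(\gamma w). \tag{4.2}$$

*Step 3: the mesh.* Use columns of width $w$. For each face $e$ on line $i$, and each column lying over its core, mark the height of $\tilde l_i$ at the middle of the column. By Lemma 4.2(b), different marks in a column are at least $2\varepsilon H\ge2w$ apart. They are also at least $2w$ from the top and bottom. Cut at the marks, and divide the gaps into boxes with heights in $[w/3,2w/3]$.

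Near a mark of $e$, the discrete label changes exactly at that mark. Each marked column therefore contributes $\delta_iw$ to $N_e$. The total width of these columns is $\ell_e'=\ell_e-O(\varepsilon r)$. Outside them, the sets $D_e^\pm$ have area $O(\varepsilon^2rH)$. By (4.1) and (4.2),
$$|N_e^*-N_e|=O(\gamma w\ell_e).$$

Now raise every mark of $e$ by $(N_e^*-N_e)/\ell_e'$, leaving all other horizontal cuts fixed. For small $\gamma$, this movement is at most $w/12$ in absolute value. The nodes of the two adjoining boxes stay on their sides of $\tilde l_i$, so Lemma 4.2(b) shows that their labels do not change. The movement makes $N_e=N_e^*$ and affects no other face.

Do this for all faces. All sides of the resulting boxes lie in $[w/4,w]$, and assumption 1 of Lemma 4.1 holds.

*Step 4: the accumulated error.* Sum $N_e$ over the final edges to the left of $s$. At most two final edges have sets $D_e^\pm$ that straddle $s$, and these sets have area $O((\lambda+w)/K)$. Hence
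$$F(s)-\tilde F(s)=\lambda s(1-s)+O\big((\lambda+w)/K\big).$$
For large $K$, Lemma 4.1 applies with $\Lambda=\lambda/5$. The result follows because
$$n\Lambda\gtrsim\min\{n^{4/3}w,\ nw^{3/4}\}\ge\min\{1,n^{4/3}w\}.\qquad\blacksquare$$

## 5. Conclusions and future work

In the settings (2.1), with densities between $1/M$ and $M$, a Cartesian width of order $n^{-2}$ is necessary and sufficient to keep the misassigned mass below a small fixed tolerance for all targets. In particular, the condition $w_1\le1/(50n)$ does not make the boundary method safe on this class. For the squared 2-norm, a bound on the variation of the density improves the sufficient width to order $n^{-4/3}$, and this is optimal over column meshes.

Three cases remain unsettled:

1. For $p$-norms in the plane, we have the $O(n^2w)$ bound but no matching example.
2. For $p$-norms with $d\ge3$ and uniform density, the exponent over column meshes lies between $4/3$ and $2$.
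3. For the squared 2-norm with uniform density on the Cartesian grid itself, the exponent lies between $1$ and $4/3$. The construction in Section 4.4 does not decide this, because it adapts the mesh to the cuts.
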